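# The price of conditional maximization: sharp bounds for ECM, and exact rates in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much local speed (one minus the rate of convergence) is lost when the M-step of EM is replaced by $S$ conditional maximization (CM) steps. For $S=2$ we find the largest possible rate of ECM given the rates of EM and of the CM cycle. In particular the speeds satisfy $s_{ECM}\ge\frac89s_{EM}s_{CM}$, and $8/9$ is best possible. For fixed $S\ge3$ and $p$ parameters the best constant has exact order $p^{-(S-2)/S}$.

We then treat multivariate normal regression with unstructured covariance, where orthogonality makes ECM asymptotically as fast as EM in fixed dimension. We let the number of responses grow in proportion to the sample size, staying below the number of complete cases. Missingness is monotone, and the numbers of regression coefficients and dropout times are fixed. At the local maximum near the true coefficients we obtain the limiting rates of EM, ECM and ECME. ECM may be slower than EM, equally fast, or faster. In a balanced example it keeps the rate of EM exactly up to an explicit threshold in the dimension.

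**Keywords:** EM algorithm, ECM algorithm, ECME algorithm, monotone missing data, orthogonal parameters, random matrices, rate of convergence.

## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin (1977) requires a complete data maximization in every iteration. The ECM algorithm of Meng and Rubin (1993) replaces it by a cycle of simpler conditional maximizations. This paper is about the speed that is given up in exchange.

Meng (1994) proved that the speed matrix of ECM is the product of the speed matrices of EM and of the CM cycle. This suggests the rule $s_{ECM}\ge s_{EM}s_{CM}$ for the scalar speeds, but he showed by example that such expectations can fail; see also van Dyk and Meng (1997). For two CM steps one can regard the E-step as a third projection. The bound of Smith, Solmon and Wagner (1977) for alternating projections then gives the rule with a factor $1/2$.

Sexton and Swensen (2000) asked what the simplicity of ECM costs, and identified a case in which it costs nothing. If the parameters of different CM steps are orthogonal, the two algorithms have the same rate in large samples. Their leading application is multivariate normal regression with incomplete data. They also remarked that it seems hard to characterize the cases where ECM is the faster algorithm.

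We give two answers to the question of cost.

The first holds for all regular models. For two CM steps we determine the worst rate of ECM exactly, and the product rule holds with the sharp factor $8/9$. For three or more steps it holds with no factor independent of the dimension, and we determine the order of the best factor.

The second concerns the normal regression model with $k$ responses on $n$ units, when $k/n$ does not tend to zero. The mean and the covariance are still orthogonal. However, the information at the estimate contains of the order of $n^2$ small cross terms, and their joint effect persists. Under monotone dropout at a fixed number of times, and with a fixed number of regression coefficients, we reduce the limiting rates of EM and ECM to two explicit determinantal equations. Comparing their first roots decides which algorithm is faster.

Section 2 fixes notation. Section 3 contains the three main results, and Section 4 works out examples. Section 5 treats ECME, and Section 6 concludes.

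## 2 Background material

### 2.1 The EM and ECM algorithms

Let $\theta\in\mathbb R^p$ be the parameter, and let $L_{COM}$ and $L_{OBS}$ be the complete and observed data log-likelihoods. The E-step computes
$$Q(\theta\mid\theta^{(t)})=E\{L_{COM}(\theta)\mid Y_{OBS};\theta^{(t)}\}.$$
EM maximizes this function. ECM performs $S$ maximizations in turn, the $s$-th with a given vector function of $\theta$ held at its current value. The algorithm is *partitioned* if each step updates one block of a partition of the coordinates.

### 2.2 The rate of convergence

At a stationary point $\theta^*$ put
$$A=-D^{20}Q(\theta^*\mid\theta^*),\qquad B=-D^2L_{OBS}(\theta^*),\qquad C=A-B.$$
These are the complete, observed and missing information. We assume the usual smoothness and $B\succ0$, so that $0\prec B\preceq A$. Every such pair occurs: let the observed data be $N(\theta,B^{-1})$ and the missing data an independent $N(C\theta,C)$.

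The directions left free by the $s$-th constraint at $\theta^*$ form the $s$-th search space. We assume that these spaces span $\mathbb R^p$. Let $\Pi_s$ be the $A$-orthogonal projection whose kernel is the $s$-th search space, and let $P=\Pi_S\cdots\Pi_1$. Acting on column vectors, the rate matrices are (Meng, 1994)
$$DM^{EM}=I-A^{-1}B,\qquad DM^{CM}=P,\qquad DM^{ECM}=I-(I-P)A^{-1}B. \tag{1}$$
For a partitioned algorithm this becomes
$$DM^{ECM}=I-M^{-1}B, \tag{2}$$
where $M$ is the lower block triangular part of $A$, including the diagonal blocks.

The rates $r_{EM},r_{CM},r_{ECM}$ are the spectral radii of the matrices in (1). The speeds are $s=1-r$. By a linear change of parameter we may take $A=I$ when convenient. Complex inner products are linear in the second argument.

## 3 Main results

### 3.1 Two CM steps

For $r,\rho\in[0,1)$ let $\ell(r,\rho)$ be the larger root of
$$(\lambda-r)(\lambda-\rho^2)=\tfrac12\rho(1+\rho)\,r(1-\lambda). \tag{3}$$
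It lies in $[\max(r,\rho^2),1)$ and is nondecreasing in $\rho$. The eigenvalues of ECM may be complex, and the first observation deals with this.

**Observation 1.** *Let $0<r,\sigma<1$, and let $\omega$ be complex with $|\omega|\le\sigma/2$. Both roots of*
$$(\lambda-r)(\lambda-\sigma^2)=(\sigma^2/2+\omega)\,r(1-\lambda)$$
*have modulus at most $\ell=\ell(r,\sigma)$.*

*Proof:* Put $f(\lambda)=(\lambda-r)(\lambda-\sigma^2)-\frac12\sigma^2r(1-\lambda)$. Its roots satisfy $0<x_0<x<\ell$ and $x\ge\max(r,\sigma^2)$. The function
$$\varphi(\lambda)=\frac{(\lambda-r)(\lambda-\sigma^2)}{r(1-\lambda)}$$
increases on $[x,1)$, with $\varphi(x)=\sigma^2/2$ and $\varphi(\ell)=\sigma(1+\sigma)/2$. For $u=\sqrt x$ we have $u\ge\sigma$ and $u^2\ge r$, so
$$\varphi(u)=(u-\sigma^2)\Big\{\frac{(1+u)(x-r)}{r(1-x)}+\frac ur\Big\}\ge(1+\sigma)\frac{\sigma^2}2+1-\sigma\ge\frac{\sigma(1+\sigma)}2 .$$
Hence $\ell\le\sqrt x$, or equivalently $(\ell-x)^2\le x(1-\ell)^2$.

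On the circle $|\lambda|=\ell$ put $y=2(\ell-\operatorname{Re}\lambda)\ge0$. Then
$$\frac{|\lambda-x|^2}{|1-\lambda|^2}=\frac{(\ell-x)^2+xy}{(1-\ell)^2+y}\ge\frac{(\ell-x)^2}{(1-\ell)^2},\qquad |\lambda-x_0|\ge\ell-x_0 .$$
Thus $|f(\lambda)|/|1-\lambda|\ge f(\ell)/(1-\ell)=\sigma r/2$ on the circle. Rouché's theorem gives the claim for $|\omega|<\sigma/2$, and continuity of the roots gives the rest. ∎

**Proposition 1.** *Let $S=2$ and $\rho=\sqrt{r_{CM}}$. Then*
$$r_{ECM}\le\ell(r_{EM},\rho).$$
*For all prescribed $r_{EM},r_{CM}\in[0,1)$, equality holds for some partitioned algorithm with $p=2$. Consequently*
$$s_{ECM}\ge\frac{s_{EM}\,s_{CM}}{1+\rho(1-\rho)/2}\ge\frac89\,s_{EM}\,s_{CM}, \tag{4}$$
*and $8/9$ cannot be increased.*

*Proof:* Take $A=I$ and write $r=r_{EM}$. Then $0\preceq C\preceq rI$, $\|\Pi_2\Pi_1\|=\rho$ and $DM^{ECM}=C+P(I-C)$. The cases $r=0$ and $\rho=0$ are immediate, so assume both are positive.

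Let $v$ be an eigenvector whose eigenvalue satisfies $|\lambda|>r$. Put
$$x=(\lambda-C)v\ne0,\qquad y=(I-C)v,\qquad w=\Pi_1y.$$
The eigenvalue equation says that $x=\Pi_2w$. Hence $\langle w,y\rangle=|w|^2$, $\langle w,x\rangle=|x|^2$, and $\sigma=|x|/|w|$ lies in $(0,\rho]$. Also
$$\lambda y=x+(1-\lambda)C(\lambda-C)^{-1}x. \tag{5}$$

Let $e=r/(\lambda-r)$. For $0<t\le r$,
$$\operatorname{Re}\frac{e(\lambda-t)}t=1+\frac{r-t}t\operatorname{Re}\frac\lambda{\lambda-r}\ge1 .$$
So $t/(\lambda-t)$ lies in the disc with diameter $[0,e]$, and therefore $\|C(\lambda-C)^{-1}-e/2\|\le|e|/2$. Taking the inner product of $w$ with (5) gives
$$\lambda-\sigma^2=(1-\lambda)\,e\,(\sigma^2/2+\omega),\qquad|\omega|\le\sigma/2 .$$
By Observation 1, $|\lambda|\le\ell(r,\sigma)\le\ell(r,\rho)$.

For equality take unit vectors $u_1,u_2\in\mathbb R^2$ with $u_1^Tu_2=\rho$, and let $v$ be their unit bisector. Put $\Pi_s=u_su_s^T$ and $C=rvv^T$. Then
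$$\operatorname{tr}DM^{ECM}=r+\rho^2-\tfrac12\rho(1+\rho)r,\qquad\det(I-DM^{ECM})=(1-r)(1-\rho^2).$$
The characteristic equation is therefore (3).

Finally, the roots $\ell,\ell'$ of (3) satisfy $\ell\ell'=-r\rho(1-\rho)/2$ and $(1-\ell)(1-\ell')=s_{EM}s_{CM}$. Since $\ell\ge r$, we have $1-\ell'\le1+\rho(1-\rho)/2$, which proves (4). For $\rho=1/2$ and $r\to1$ we get $1-\ell'\to9/8$. ∎

### 3.2 Three or more CM steps

By the *sector of angle $\vartheta$* we mean $\{\zeta:|\arg\zeta|\le\vartheta\}\cup\{0\}$. Numerical ranges of products of projections have been studied by Klaja (2014), Badea and Seifert (2016) and Swartworth et al. (2023). The next observation is a known kind of estimate, and we include its short proof.

**Observation 2.** *Let $R=\Pi_m\cdots\Pi_1$ be a product of orthogonal projections. Then $\langle x,(I-R)x\rangle$ lies in the sector of angle $\pi/2-\pi/(m+1)$, and its modulus is at most $m(|x|^2-|Rx|^2)$.*

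*Proof:* Let $x_0=x$, $x_j=\Pi_jx_{j-1}$, $d_j=x_{j-1}-x_j$ and $e_j=x-x_j$. As $d_j\perp x_j$,
$$\langle x,(I-R)x\rangle=\sum_{i\le j}\langle d_i,d_j\rangle=\sum_{j=1}^m|e_j|^2-\sum_{j=2}^m\langle e_j,e_{j-1}\rangle .$$
The middle expression has modulus at most $m\sum|d_j|^2=m(|x|^2-|Rx|^2)$. The $m\times m$ shift has numerical radius $\cos\{\pi/(m+1)\}$. So the last sum has modulus at most $\cos\{\pi/(m+1)\}\sum|e_j|^2$, which gives the sector. ∎

**Observation 3.** *Let $0<\alpha<1$. Suppose that the $d\times d$ matrix $K$ has numerical range in the sector of angle $\vartheta=\alpha\pi/2$, and that its eigenvalues have modulus at least $\kappa>0$. Then*
$$\|K^{-1}\|\le\frac{3(2d)^\alpha}{\kappa\sin\vartheta}.$$

*Proof:* Take $\kappa=1$ and $\delta=(2d)^{-\alpha}$. Let $\Omega$ be the sector translated by $-\delta$. The boundary of $\Omega$ is at distance at least $\delta\sin\vartheta$ from the numerical range, so $\|(K-\zeta)^{-1}\|\le1/(\delta\sin\vartheta)$ there.

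The map $h(\zeta)=(\zeta+\delta)^{1/\alpha}$ takes $\Omega$ onto the right half-plane. With the eigenvalues $\mu_j$ counted by multiplicity, put
$$b(\zeta)=\prod_{j=1}^d\frac{h(\zeta)-h(\mu_j)}{h(\zeta)+\overline{h(\mu_j)}} .$$
Then $b(\zeta)(K-\zeta)^{-1}$ is holomorphic inside $\Omega$ and vanishes at infinity, and $|b|=1$ on the boundary. The maximum principle gives $|b(0)|\,\|K^{-1}\|\le1/(\delta\sin\vartheta)$. Since $h(0)=1/(2d)$ and $|h(\mu_j)|\ge1$,
$$|b(0)|\ge\Big(\frac{2d-1}{2d+1}\Big)^d\ge\frac13 .\qquad∎$$

**Proposition 2.** *Let $p\ge S\ge3$ and $\alpha=(S-2)/S$. Every ECM algorithm with $S$ steps and $p$ parameters satisfies*
$$s_{ECM}\ge\frac{s_{EM}\,s_{CM}}{26\,S\,p^{\alpha}} .$$
*There is a constant $c_S$, depending only on $S$, such that for every such $p$ some partitioned algorithm satisfies*
$$s_{ECM}\le c_S\,\frac{s_{EM}\,s_{CM}}{p^{\alpha}} .$$

*Proof:* Put $\vartheta=\alpha\pi/2=\pi/2-\pi/S$.

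*The lower bound.* Take $A=I$, and let $K$ be the restriction of $I-P$ to the range of $\Pi_S$. For $x$ in that range,
$$\langle x,Kx\rangle=\langle x,(I-\Pi_{S-1}\cdots\Pi_1)x\rangle.$$
By Observation 2 this lies in the sector of angle $\vartheta$. The eigenvalues of $K$ have modulus at least $s_{CM}$. Since $\sin\vartheta\ge1/2$, Observation 3 shows that
$$Z=(I-P)^{-1}=I+K^{-1}P\quad\text{satisfies}\quad\|Z\|\le13p^\alpha/s_{CM}.$$

Let $1-z$ be an eigenvalue of $DM^{ECM}$ with unit eigenvector $v$. Then $Bv=zZv$, so $z=b/\omega$ with $b=\langle v,Bv\rangle\in[s_{EM},1]$ and $\omega=\langle v,Zv\rangle$. Observation 2, applied to $y=Zv$, gives
$$2\operatorname{Re}\omega-1=|y|^2-|Py|^2\ge|\omega|/S.$$
Therefore
$$1-|1-z|^2=\frac{b(2\operatorname{Re}\omega-b)}{|\omega|^2}\ge\frac{s_{EM}}{S\|Z\|},$$
and the lower bound follows.

*The construction.* Triangular Toeplitz matrices are a classical means of separating the spectrum from the numerical range; compare Kahan (1975). Let $Z_N$ be the $N\times N$ lower triangular Toeplitz matrix formed from the Taylor coefficients $a_j$ of $(1-\zeta)^{-\alpha}$. Its eigenvalues all equal 1.

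The number $\langle y,Z_Ny\rangle$ is the mean of $(1-\zeta)^{-\alpha}|\sum y_j\zeta^j|^2$ over the unit circle. So the numerical range lies in a sector of angle strictly less than $\vartheta$. Since $a_j$ is positive and of order $(j+1)^{\alpha-1}$, the vector $y=N^{-1/2}(1,\dots,1)^T$ satisfies
$$y^TZ_Ny\ge cN^\alpha, \tag{6}$$
with $c>0$ depending only on $S$.

A real matrix with positive definite symmetric part is congruent over $\mathbb R$ to a direct sum of ones and plane rotations. To see this, make the symmetric part the identity, put the skew part in canonical form, and rescale the blocks. The largest rotation angle is the angle of the smallest sector containing the numerical range.

Let $m=S-1$. Let $M(t)$ be the $m\times m$ lower triangular matrix with ones on the diagonal and $t$ everywhere below it. Its largest angle is continuous on $0\le t\le1$ and vanishes at $t=0$. At $t=1$ it equals $\vartheta$, because $M(1)^{-1}$ is the identity minus the shift. Every angle in $[0,\vartheta)$ is therefore attained with some $t<1$.

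Choose one such matrix for each summand in the canonical form of $Z_N$, and let $M_0$ be their direct sum. It has order at most $mN$, and for some real invertible $\Phi$,
$$\Phi^TM_0\Phi=Z_N\oplus O .$$
Here $O$ is orthogonal, with eigenvalues in the sector of angle $\vartheta$. Collect the $j$-th coordinates of all summands of $M_0$ into block $j$. Then $A_0=M_0+M_0^T-I$ is positive definite, has identity diagonal blocks, and has lower block triangular part $M_0$.

For small $\varepsilon>0$ put
$$B_0=\varepsilon(\Phi\Phi^T)^{-1},\qquad R=(A_0-B_0)^{1/2},\qquad A=\begin{pmatrix}A_0&R\\R&I\end{pmatrix}\succ0 .$$
The new coordinates form block $S$. After a CM cycle the error has the form $(x,-Rx)$, and the next cycle sends $x$ to $(I-M_0^{-1}B_0)x$. Since
$$M_0^{-1}B_0=\varepsilon\,\Phi(Z_N\oplus O)^{-1}\Phi^{-1},$$
we have $s_{CM}\ge\frac12\varepsilon\cos\vartheta$ when $\varepsilon$ is small.

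Let $x=\Phi(y,0)$ and $v=(x,-Rx)$, and let $M$ be as in (2). Then $v^TAv=\varepsilon$, while by (6)
$$v^TMv=\tfrac12(v^TAv+|v|^2)\ge\frac{|x|^2}2\ge\frac{x^TM_0x}{2m}\ge\frac{cN^\alpha}{2m}.$$
Choose $B=\eta(vv^T+\delta I)^{-1}$, with $\eta$ small enough that $B\preceq A$. Writing spr for spectral radius, (1) and (2) give
$$\frac{s_{ECM}}{s_{EM}}\le\frac{\operatorname{spr}\{(vv^T+\delta I)A\}}{\operatorname{spr}\{(vv^T+\delta I)M\}}\longrightarrow\frac{v^TAv}{v^TMv}\le\frac{4m\,s_{CM}}{c\,N^\alpha\cos\vartheta}\qquad(\delta\to0).$$

For $p\ge2m$ take $N=\lfloor p/(2m)\rfloor$. Add fully observed coordinates, orthogonal to all others, until the dimension is $p$. This changes no rate. For $p<2m$ take $A=B=I$ and enlarge $c_S$. ∎

### 3.3 Orthogonal parameters in high dimension

Consider independent observations
$$Y_i\sim N_k(X_i\beta,\Sigma),\qquad i=1,\dots,n, \tag{7}$$
with $\beta\in\mathbb R^q$, nonrandom $X_i$ and unstructured $\Sigma$. The ECM algorithm of Meng and Rubin (1993) updates $\beta$ by generalized least squares and then updates $\Sigma$. The two blocks are orthogonal.

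The responses are divided into $L$ *waves* of sizes $k_1,\dots,k_L$. Wave $v$ is observed on the first $n_v$ units, where the numbers $n=n_1>\dots>n_L$ are nonrandom. *Group $a$* consists of the units on which exactly the waves $1,\dots,a$ are observed. Thus the *cell* $(a,v)$ of the data matrix is observed if $v\le a$ and missing otherwise.

A block lower triangular transformation of the responses preserves the pattern and the algorithms. So does an affine change of $\beta$. We may therefore take the true values to be $\beta=0$ and $\Sigma=I$, and normalize the design by $\sum X_i^TX_i=I$. Let $X_{iv}$ be the rows of $X_i$ that belong to wave $v$. We assume:

**(i)** $q$ and $L$ are fixed, $k_v/n\to\gamma_v>0$ and $n_v/n\to\pi_v$, where
$$1=\pi_1>\dots>\pi_L>\gamma_1+\dots+\gamma_L .$$

**(ii)** $\sum_{i\in\text{group }a}X_{iv}^TX_{iv}\to V_{av}$, and the sum of the $V_{av}$ over the observed cells is positive definite.

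Subscripts $<w$ and $\le w$ refer to the corresponding waves taken together; for instance $\gamma_{<w}=\sum_{v<w}\gamma_v$.

The limits are described by the following scalar functions. For $v\le w$ let
$$g_{wv}=\frac1{\pi_vt_{wv}-z},\qquad\xi_{wv}=\sum_{u<v}\gamma_u(1+zg_{wu}),$$
$$t_{ww}=1,\qquad t_{w,v-1}=t_{wv}\,\frac{\pi_v-\xi_{wv}}{\pi_{v-1}-\xi_{wv}}\quad(v\ge2). \tag{8}$$
At $z=0$ these equations give $\xi_{wv}=\gamma_{<v}$. By the implicit function theorem they have a unique analytic solution through this point. Let $z_*$ be the smallest of $\pi_L$ and the radii of convergence at $0$ of $\xi_{22},\dots,\xi_{LL}$. Put
$$\kappa_{av}(z)=\begin{cases}\dfrac{\xi_{vv}}{\pi_v}+\displaystyle\sum_{w=v}^a\gamma_wg_{wv},&v\le a,\\[3mm]\dfrac{\xi_{v,a+1}}{t_{v,a+1}(\pi_{a+1}-\xi_{v,a+1})},&v>a.\end{cases}$$

The design enters through the $q\times q$ matrices
$$\tilde V_{aw}=\frac{\pi_w}{\pi_w-\gamma_{\le w}}\Big(V_{aw}+\frac{\gamma_w}{\pi_w-\gamma_{<w}}\sum_{v<w}V_{av}\Big). \tag{9}$$
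Let $V_o$ and $K_o(z)$ be the sums of $\tilde V_{av}$ and of $\kappa_{av}(z)\tilde V_{av}$ over the observed cells. Let $V_m$ and $K_m(z)$ be the same sums over the missing cells. Finally, define
$$F(z)=(1-z)V_o-zV_m-(1-z)^2K_o(z)-z^2K_m(z), \tag{10}$$
$$H(z)=(1-z)V_o-zV_m-(1-z)K_o(z). \tag{11}$$
Write $s(F)$ for the smallest zero of $\det F$ in $(0,z_*)$, with $s(F)=z_*$ if there is none. Define $s(H)$ in the same way. We shall prove that these are the limiting speeds of EM and ECM.

We begin with the information matrices. Fix $\beta$, and let $Y$ be the $n\times k$ matrix of residuals, with column blocks $Y_w$. The unique stationary value of $\Sigma$ is found by regressing $Y_w$ on $Y_{<w}$ over the first $n_w$ units (Anderson, 1957). Let $\Gamma_w$ be the coefficient matrix, and $\Psi_w$ the residual covariance with divisor $n_w$.

For any $n\times k$ matrix $\Delta$ define its whitened version $\tilde\Delta=\Delta T$ by
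$$\tilde\Delta_w=(\Delta_w-\Delta_{<w}\Gamma_w)\Psi_w^{-1/2}.$$
The matrix $T$ is block upper triangular. Let $J_w$ be the projection on the first $n_w$ units, and put
$$U_w=n^{-1/2}J_w\tilde Y_w,\qquad W_w=U_{<w}^TJ_wU_{<w}.$$
By the normal equations, $U^TU$ is block diagonal with blocks $(n_w/n)I$. Hence $W_w\preceq I$.

As local coordinates for $\Sigma$ we use matrices $D_w$ and symmetric matrices $E_w$, with the Frobenius inner product. In whitened variables, wave $w$ has coefficient matrix $D_w/\sqrt n$ and residual covariance $I+\sqrt{2/n}\,E_w$. The index 1 denotes the mean block and the index 2 the covariance block. For the moment we allow an arbitrary $n\times k$ perturbation $\Delta$ of the mean. We write $\operatorname{sym}N=(N+N^T)/2$.

**Observation 4.** *In these coordinates $A_{22}=I$, and $B_{22}$ sends $(D_w,E_w)$ to $(W_wD_w,(n_w/n)E_w)$. Moreover,*
$$B_{11}(\Delta,\Delta)=\sum_w\|J_w\tilde\Delta_w\|_F^2,\qquad C_{11}(\Delta,\Delta)=\sum_w\|(I-J_w)\tilde\Delta_w\|_F^2,$$
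$$(B_{21}\Delta)_w=\big(U_{<w}^TJ_w\tilde\Delta_w+\tilde\Delta_{<w}^TU_w,\ \sqrt2\operatorname{sym}(U_w^T\tilde\Delta_w)\big),$$
$$(C_{21}\Delta)_w=\big(U_{<w}^T(I-J_w)\tilde\Delta_w,\ 0\big).$$

*Proof:* Put $\Omega_w=I+\sqrt{2/n}\,E_w$ and
$$R_w=\tilde Y_w-\tilde\Delta_w-(\tilde Y_{<w}-\tilde\Delta_{<w})D_w/\sqrt n.$$
Up to a constant,
$$-2L_{OBS}=\sum_w\big\{n_w\log\det\Omega_w+\operatorname{tr}(\Omega_w^{-1}R_w^TJ_wR_w)\big\}.$$
For $L_{COM}$, replace $n_w$ by $n$ and $J_w$ by $I$. In the E-step the missing entries of $\tilde Y$ are independent standard normal variables. So $\tilde Y$ and $\tilde Y^T\tilde Y$ have conditional means $\sqrt n\,U$ and $nI$. Expansion to second order gives the formulas. ∎

In the next two observations $\beta=0$, so that $Y$ has independent standard normal entries. By (i), with probability tending to one the singular values of each $n^{-1/2}J_wY_{\le w}$ lie in a fixed compact subset of $(0,\infty)$. We call this the *good event*. On it $T$, $T^{-1}$ and the $W_w^{-1}$ are bounded. Expectations below are restricted to this event, for the waves involved.

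We use the strong asymptotic freeness of a GOE matrix and deterministic matrices (Fan, Sun and Wang, 2021). The cells of $Y/\sqrt n$ are corners of a scaled GOE matrix, cut out by coordinate projections of proportional ranks. Consequently, the normalized trace and the norm of any polynomial in the cells and their transposes converge in probability. The limits are the trace and norm in a $C^*$-algebra with a faithful trace.

By polynomial approximation this extends to inverses and square roots of positive matrices whose spectra stay away from zero. It therefore covers $T$, $U$ and $W_w$. We write $\tau(N)=\lim n^{-1}\operatorname{tr}N$ for such matrices. In particular, the least eigenvalue of $W_w$ converges to the left end of the support of its limiting spectral measure $\mu_w$, which we normalize to have mass $\gamma_{<w}$.

The next observation is an instance of subordination in free probability (Biane, 1998), which we derive directly. Let $G_w=(W_w-z)^{-1}$. Let $T_u$ be the $u$-th block row of $T$, and let $R^a$ be the $k\times k$ sum of the outer products of the rows of $U$ in group $a$.

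**Observation 5.** *The least eigenvalue of $B_{22}$ tends to $z_*$, and $z_*$ belongs to the support of the limiting spectral distribution of $B_{22}$. Each $g_{wv}$, $\xi_{ww}$ and $\kappa_{av}$ continues to a function $\int(x-z)^{-1}d\nu(x)$, with $\nu$ a positive measure on $[z_*,1]$. For $z\notin[z_*,1]$:*

*(a) $\tau(G_wW_w)=\xi_{ww}$;*

*(b) $\tau(G_wN_{<w,<w})=\sum_{v<w}g_{wv}\,\tau(N_{vv})$, if $N=T_u^TT_u$ or $N$ is the projection on a wave;*

*(c) $\tau(G_wR^a_{<w,<w})=(\pi_a-\pi_{a+1})\kappa_{aw}$ for $a<w$.*

*Proof:* First let $z<0$. Write $G=G_w$ and $W=W_w$, and let $u_i^T$ be the rows of $U_{<w}$. Then
$$R=\sum_{i\le n_{w-1}}u_iu_i^T=W_{w-1}\oplus(n_{w-1}/n)I.$$
Let $N$ be a matrix of the kind above, built from the waves $<w$, and unchanged when the first $n_{w-1}$ rows of $Y_{<w}$ are rotated. Such a rotation preserves the law of the data, the good event, the whitening and $R$. It rotates the $u_i$.

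Differentiate $E\operatorname{tr}(NGu_iu_j^T)$ along the rotation of rows $i$ and $j$, and sum over $i\le n_w<j\le n_{w-1}$. This gives
$$E\operatorname{tr}N\big[\{n_w-\operatorname{tr}(GW)\}G(R-W)-(n_{w-1}-n_w)GW-GWG(R-W)\big]=0 .$$
Divide by $n^2$ and put $\xi=\tau(GW)\in[0,\gamma_{<w}]$. In the limit,
$$(\pi_w-\xi)\,\tau\{NG(R-W)\}=(\pi_{w-1}-\pi_w)\,\tau(NGW). \tag{12}$$
With $t=(\pi_w-\xi)/(\pi_{w-1}-\xi)>0$, this reads $\tau\{NG(tR-z)\}=\tau(N)$. Replacing $N$ by $(tR-z)^{-1}N$ yields
$$\tau(NG)=\tau\big[N\{t^{-1}(W_{w-1}-z/t)^{-1}\oplus(\pi_{w-1}t-z)^{-1}I\}\big]. \tag{13}$$

Apply (13) successively at the levels $w,w-1,\dots,2$. For the matrices in (b), the leading blocks have the required invariance at every level, since $T$ is block triangular. At level $v$ the argument of the resolvent is $z/t_{wv}$, and the role of $\xi$ is played by
$$\xi_{wv}=\tau\{W_v(W_v-z/t_{wv})^{-1}\}=\gamma_{<v}+\frac z{t_{wv}}\,\tau\{(W_v-z/t_{wv})^{-1}\}.$$
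This gives (b). Evaluating the last trace by the same iteration gives (8), and (a) is the case $v=w$. As $z\uparrow0$ these $\xi_{wv}$ tend to $\gamma_{<v}$, so they belong to the chosen branch.

The matrix $R^a$ is supported on the waves $\le a$, where it equals the matrix $R-W$ of level $a+1$. Use (13) to descend to that level, and then use (12) with $N=I$. This proves (c).

By (a), $\xi_{ww}=\int x(x-z)^{-1}d\mu_w(x)$. Its radius of convergence is the left end of the support of $\mu_w$. By Observation 4, the eigenvalues of $B_{22}$ are those of the $W_w$, each repeated $k_w$ times, and the $n_w/n$, each repeated $k_w(k_w+1)/2$ times. This proves the assertions about $z_*$.

The integral representations follow from (a)–(c), since in each case the resolvent is multiplied by a positive semidefinite matrix; also $g_{ww}=1/(\pi_w-z)$. The identities extend from $z<0$ by analyticity. ∎

We now restrict $\Delta$ to the $q$-dimensional space given by the design. Put $G=(B_{22}-z)^{-1}$.

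**Observation 6.** *In probability, uniformly for $z$ in compact subsets of $\mathbb C\setminus[z_*,1]$,*
$$B_{11}\to V_o,\qquad C_{11}\to V_m,$$
$$B_{12}GB_{21}\to K_o(z),\qquad C_{12}GC_{21}\to K_m(z),\qquad B_{12}GC_{21}\to0 .$$
*Furthermore, $V_o-K_o(0)$ is the sum of the $V_{av}$ over the observed cells.*

*Proof:* By Observation 4, each of the five expressions is the restriction of a bounded bilinear form $\mathcal K$ on all $n\times k$ matrices. Let $O_1$ rotate the units within each group and let $O_2$ rotate the responses within each wave. Take all these rotations independent and Haar distributed. The substitution $(Y,\Delta)\mapsto(O_1YO_2,O_1\Delta O_2)$ preserves $\mathcal K$ and the law of $Y$.

So $\mathcal K(\Delta,\Delta')$ has the same law as $\mathcal K(O_1\Delta O_2,O_1\Delta'O_2)$. Given $Y$, the latter has mean
$$\sum_{a,u}\mathcal K_{au}\langle\Delta_{au},\Delta'_{au}\rangle,$$
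where $\mathcal K_{au}$ is the normalized trace of $\mathcal K$ on the cell $(a,u)$. Its conditional variance is $O(1/n)$. Indeed, a 1-Lipschitz function on a product of groups $SO(d_j)$, with the Frobenius metric, has variance $O(1/\min d_j)$ (Meckes, 2019, Theorem 5.17). It remains to find the limits of the $\mathcal K_{au}$.

Let $d=n_a-n_{a+1}$ be the size of group $a$, with $n_{L+1}=0$. Then $\mathcal K_{au}$ is the mean of $\mathcal K(\Delta,\Delta)$ when $\Delta$ has independent $N(0,1/(dk_u))$ entries on the cell and is zero elsewhere. The rows of $\tilde\Delta$ in group $a$ are then independent with covariance $N/d$, where $N=T_u^TT_u/k_u$.

Put $e_w=\lim\operatorname{tr}N_{ww}$. The matrix $n_w\Psi_w$ is Wishart with $n_w-k_{<w}$ degrees of freedom, and is independent of $\Gamma_w$. Given $Y_{<w}$, the columns of $\Gamma_w$ are independent $N(0,(Y_{<w}^TJ_wY_{<w})^{-1})$. The mean of the inverse Wishart distribution therefore gives
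$$e_w=\frac{\pi_w}{\pi_w-\gamma_{\le w}}\times\begin{cases}0,&w<u,\\1,&w=u,\\\gamma_w/(\pi_w-\gamma_{<w}),&w>u.\end{cases}$$
This is the coefficient of $V_{au}$ in (9), which proves the limits of $B_{11}$ and $C_{11}$.

For our $\Delta$, the component $(B_{21}\Delta)_w$ vanishes when $w>a$, and $(C_{21}\Delta)_w$ vanishes when $w\le a$. Since $G$ does not mix waves, $B_{12}GC_{21}$ has cell traces zero.

For $C_{12}GC_{21}$ the cell trace is
$$\sum_{w>a}\operatorname{tr}(N_{ww})\operatorname{tr}(G_wR^a_{<w,<w})/d.$$
By Observation 5(c) it tends to $\sum_{w>a}\kappa_{aw}e_w$.

For $B_{12}GB_{21}$ the cell trace is
$$\sum_{w\le a}\frac1d\Big[\operatorname{tr}(N_{ww})\operatorname{tr}(G_wR^a_{<w,<w})+\operatorname{tr}(R^a_{ww})\Big\{\operatorname{tr}(G_wN_{<w,<w})+\frac{\operatorname{tr}N_{ww}}{n_w/n-z}\Big\}\Big]+O(1/n).$$
The remainder consists of single traces containing both $N$ and $R^a/d$, each of which has norm $O(1/n)$.

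For $w\le a$ the first $n_w$ rows of $U_{\le w}$ are exchangeable. So $\operatorname{tr}(R^a_{ww})/d$ has mean $k_w/n$, and for $z<0$ the quantity $\operatorname{tr}(G_wR^a_{<w,<w})/d$ has the same mean as $\operatorname{tr}(G_wW_w)/n_w$. These bounded quantities have deterministic limits, which must therefore be $\gamma_w$ and $\xi_{ww}/\pi_w$. By Observation 5(b), the cell trace tends to
$$\sum_{w\le a}\Big(\frac{\xi_{ww}}{\pi_w}e_w+\gamma_w\sum_{v\le w}g_{wv}e_v\Big)=\sum_{v\le a}\kappa_{av}e_v .$$
Analyticity extends this to all $z\notin[z_*,1]$, and equicontinuity gives the uniformity.

At $z=0$, (8) gives
$$g_{w+1,v}=g_{wv}\,\frac{\pi_w-\gamma_{\le w}}{\pi_{w+1}-\gamma_{\le w}},\qquad g_{ww}=\frac1{\pi_w}.$$
Induction on $w$, using (9), then shows that
$$\sum_{v<w}g_{wv}(0)\tilde V_{av}=\frac1{\pi_w-\gamma_{<w}}\sum_{v<w}V_{av}.$$
Hence
$$V_o-K_o(0)=\sum_a\sum_{w\le a}\Big\{\Big(1-\frac{\gamma_{\le w}}{\pi_w}\Big)\tilde V_{aw}-\gamma_w\sum_{v<w}g_{wv}(0)\tilde V_{av}\Big\}=\sum_a\sum_{w\le a}V_{aw}.\qquad∎$$

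**Proposition 3.** *Assume (7), (i) and (ii). There is a $\delta>0$ such that, with probability tending to one, $L_{OBS}$ has exactly one stationary point with $|\beta|\le\delta\sqrt n$. It is a strict local maximum, and $\hat\beta=O_P(1)$ in the normalized coordinates. At this point*
$$s_{EM}\to s(F),\qquad s_{ECM}\to s(H)$$
*in probability.*

*Proof:* Consider minus the profile log-likelihood of $\beta$. Its derivative at $0$ in a design direction $\Delta$ is $-\sqrt n\langle UT^T,\Delta\rangle$. On the good event $\|UT^T\|_F^2=O(n)$, and every cell has of the order of $n^2$ entries. Averaging over the rotations used above shows that this derivative has bounded second moment on the good event.

The Hessian at $\beta$ is $B_{11}-B_{12}B_{22}^{-1}B_{21}$, computed from the residuals at $\beta$. At $\beta=0$ it has a positive definite limit, by Observation 6 and (ii).

Moving from $0$ to $\beta$ changes $Y/\sqrt n$ by at most $|\beta|/\sqrt n$ in operator norm. Near the good event the operators in Observation 4 are Lipschitz functions of $Y/\sqrt n$ in that norm, uniformly in $n$. This holds because they are formed from products, and from inverses and square roots of well-conditioned positive matrices.

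The Hessian is therefore uniformly positive definite on $|\beta|\le\delta\sqrt n$ for small $\delta$. This proves the claims about the stationary point. It also shows that the conclusions about $B_{22}$ in Observation 5, and the limits in Observation 6, remain true at $\hat\beta$.

We now reduce to $q\times q$ determinants, as is usual for finite rank perturbations (Benaych-Georges and Nadakuditi, 2011). Write an eigenvalue as $\lambda=1-z$. By (1) and (2), the eigenvalue equations are $\det(B-zA)=0$ for EM and $\det(B-zM)=0$ for ECM. If $z$ is not an eigenvalue of $B_{22}$, Schur complements reduce them to $\det F_n(z)=0$ and $\det H_n(z)=0$, where
$$F_n=(1-z)B_{11}-zC_{11}-\{(1-z)B_{12}-zC_{12}\}\,G\,\{(1-z)B_{21}-zC_{21}\},$$
$$H_n=(1-z)B_{11}-zC_{11}-B_{12}\,G\,\{(1-z)B_{21}-zC_{21}\}.$$
By Observation 6, $F_n\to F$ and $H_n\to H$ locally uniformly off $[z_*,1]$, and $F(0)=H(0)\succ0$.

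*Lower bounds on the speeds.* The eigenvalues of EM are real, and $\det F$ has no zero in $[0,s(F))$. So $s_{EM}\ge s(F)-o_P(1)$.

For ECM we must also exclude complex roots. By Observation 5, for $|\lambda|>1-z_*$,
$$\frac{H(1-\lambda)}\lambda=V_o+V_m-\frac{V_m}\lambda-\int\frac{d\nu(c)}{\lambda-c},$$
where $\nu$ is a positive semidefinite matrix measure on $[0,1-z_*]$. Since $|\lambda-c|\ge|\lambda|-c$, the Hermitian part of this matrix is at least $H(1-|\lambda|)/|\lambda|$. The latter is positive definite for $1-s(H)<|\lambda|\le1$. All eigenvalues of ECM lie in the unit disc by Proposition 1. Hence $s_{ECM}\ge s(H)-o_P(1)$.

*Upper bounds on the speeds.* If $s(H)<z_*$, Hurwitz's theorem gives zeros of $\det H_n$ converging to $s(H)$. The same holds for $F$. It remains to show that neither speed exceeds $z_*+o_P(1)$.

Each rate matrix $DM$ has bounded norm, and differs from $0\oplus(I-B_{22})$ by a matrix of rank at most $3q$. So for each fixed $j$,
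$$\operatorname{spr}(DM)^j\ge p^{-1}|\operatorname{tr}DM^j|=p^{-1}\operatorname{tr}(I-B_{22})^j+o_P(1).$$
Let $n\to\infty$ and then $j\to\infty$. Since $z_*$ belongs to the support of the limiting spectral distribution of $B_{22}$, we get $\operatorname{spr}(DM)\ge1-z_*-o_P(1)$. ∎

## 4 Examples

The first example shows how the dimension enters when nothing is missing. The second exhibits a threshold beyond which ECM loses speed. The third shows that ECM can also gain.

**Example 1: Complete data.**

For $L=1$ we have $z_*=1$, $V_m=K_m=0$ and $K_o=\gamma_1V_o/(1-z)$. Thus
$$F=(1-z)(1-\gamma_1)V_o,\qquad H=(1-\gamma_1-z)V_o .$$
EM has rate zero, as it must. ECM is here iterated generalized least squares, and its rate tends to $\lim k/n$ for every design.

**Example 2: One dropout time and a balanced design.**

Let $L=2$, and write $\pi=\pi_2$, $g=g_{21}$ and $\xi=\xi_{22}=\gamma_1(1+zg)$. The system (8) reduces to
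$$\gamma_1z(1-z)g^2-\{\pi-\gamma_1-(1-2\gamma_1)z\}g+1-\gamma_1=0. \tag{14}$$
So $g$ is the Stieltjes transform of the law of Wachter (1980). Its first branch point is
$$z_*=\big\{\sqrt{\pi(1-\gamma_1)}-\sqrt{\gamma_1(1-\pi)}\big\}^2 .$$

Suppose that $\beta$ affects only the second wave, as a treatment given after a baseline period would. Suppose also that the design is balanced between the groups, so that $V_{22}=\pi I$ and $V_{12}=(1-\pi)I$. From (8),
$$\pi-z-(1-z)\xi=\frac{1-\xi}g,\qquad\frac{(1-\pi)\xi}{\pi-\xi}=\gamma_1g-\xi .$$
Using these identities, $F$ and $H$ become the same positive multiple of the identity times, respectively,
$$\frac{1-\gamma_1}g-\frac{(1-z)^2\pi\gamma_2}{\pi-z}\qquad\text{and}\qquad\frac{1-\xi}g-\frac{(1-z)\pi\gamma_2}{\pi-z}.$$
These are positive exactly when $\gamma_2<b_F(z)$ and $\gamma_2<b_H(z)$, where
$$b_F=\frac{(1-\gamma_1)(\pi-z)}{\pi(1-z)^2g},\qquad b_H=\frac{(1-\xi)(\pi-z)}{\pi(1-z)g}.$$

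Both functions start at $\pi-\gamma_1$. The function $b_H$ decreases, and $b_H<b_F$ on $(0,z_*]$ because $\xi>\gamma_1$. At the branch point $g^2=(1-\gamma_1)/\{\gamma_1z_*(1-z_*)\}$, which gives
$$b_H(z_*)=\gamma^*:=\frac{(\pi-z_*)\sqrt{\gamma_1(1-\pi)z_*}}{\pi(1-z_*)} .$$

Hence **ECM has the limiting rate of EM if and only if $\gamma_2\le\gamma^*$**. In that case both speeds tend to $z_*$. Otherwise ECM is strictly slower.

As $\gamma_1\to0$ we have $\gamma^*\sim2\gamma_1$. So when the dimension ratios are small, ECM keeps the rate of EM precisely when about a third or more of the responses precede the dropout.

*Table 1: Limiting speeds from the formulas above, for $\pi=0.5$ and $\gamma_1=0.02$. Here $z_*=0.36$ and $\gamma^*=0.02625$. In fixed dimension both speeds would tend to $0.5$.*

| $\gamma_2$ | 0.02 | 0.10 | 0.20 | 0.30 |
|---|---|---|---|---|
| $s_{EM}$ | .36 | .33 | .25 | .17 |
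| $s_{ECM}$ | .36 | .29 | .20 | .13 |

**Example 3: A design for which ECM is faster than EM.**

From (10) and (11),
$$F-H=z\{(1-z)K_o-zK_m\}.$$
For $q=1$, ECM is therefore strictly faster in the limit if $s(H)<z_*$ and $zK_m>(1-z)K_o$ at $z=s(H)$.

Take $L=2$, $V_{22}=0$, $V_{12}>0$ and $\mu=\tilde V_{11}+\tilde V_{21}>0$. First put $\gamma_2=0$ in the formulas, and let $x=\tilde V_{12}/\mu$. Then $H=\mu(1-\gamma_1-z-zx)$, with the simple root $z_0=(1-\gamma_1)/(1+x)$. At this root
$$(1-z_0)K_o=\mu\gamma_1,\qquad z_0K_m=\mu\,\frac{(1-\gamma_1-z_0)\,\xi}{\pi-\xi}.$$
As $x\to\infty$ we have $z_0\to0$, and the second quantity tends to $\mu\gamma_1(1-\gamma_1)/(\pi-\gamma_1)$. This exceeds $\mu\gamma_1$. For a large fixed $x$, the strict inequality persists for small $\gamma_2>0$ and for all nearby designs.

## 5 Implications for ECME

The ECME algorithm of Liu and Rubin (1994) allows some steps to maximize $L_{OBS}$. In model (7), let $\Sigma$ be updated from $Q$, and then $\beta$ from $L_{OBS}$.

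**Proposition 4.** *Under the assumptions of Proposition 3, and at the same stationary point,*
$$s_{ECME}\to s(V_o-K_o)$$
*in probability. This limit is at least $s(H)$.*

*Proof:* After the $\beta$-step the linearized errors satisfy $x_1=-B_{11}^{-1}B_{12}x_2$. So the rate is the largest eigenvalue of the positive semidefinite matrix
$$I-B_{22}+B_{21}B_{11}^{-1}B_{12}.$$
This matrix dominates $I-B_{22}$. If $z$ is not an eigenvalue of $B_{22}$, then $1-z$ is one of its eigenvalues exactly when $\det(B_{11}-B_{12}GB_{21})=0$. Observation 6 and Hurwitz's theorem give the limit as before. The comparison follows from $H\preceq(1-z)(V_o-K_o)$. ∎

ECME can nevertheless be slower than EM. In Example 2, $V_o-K_o$ is positive definite exactly when
$$\gamma_2<b_E(z)=(\pi-\xi)(\pi-z)/\pi.$$
The function $b_E$ decreases from $\pi-\gamma_1$. Differentiating (14) shows that $\log(b_F/b_E)$ vanishes at $0$ and has derivative $(2\pi-1)/(\pi-\gamma_1)$ there. So if $\pi>1/2$ and $\gamma_1+\gamma_2$ is close enough to $\pi$, ECME is strictly slower than EM in the limit.

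Sexton and Swensen (2000) found slow ECME convergence for correlated parameters and removed it by orthogonalization. Here it occurs although $\beta$ and $\Sigma$ are orthogonal in both the complete and the observed data model.

## 6 Concluding remarks

With two CM steps, the product of the EM and CM speeds overstates the speed of ECM by a factor of at most $9/8$, in any dimension. With three or more steps it can overstate it by a power of the dimension. The exponent in Proposition 2 is exact, but we have not sought the best constants.

In normal regression, orthogonality alone does not guarantee the rate of EM once the number of responses is comparable with the sample size. The outcome then depends on the dropout times and the design, through (10) and (11).

All rates in this paper are local. Propositions 3 and 4 concern the local maximum near the true regression coefficients, which we have not shown to be the global one. Their proofs use the monotone pattern and the fixed number of coefficients. Non-monotone patterns and censoring are not covered.
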